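# Leakage Chain Rules for Pseudoentropy with Quantum Sources and Gibbs Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Chung, Lai, Vadhan and Wu proved that a logarithmic number $\ell$ of leaked qubits lowers relaxed HILL pseudoentropy by at most $\ell$, provided that the source and the prior side information are classical. We prove chain rules, against distinguishers with classical advice, in which all three systems are quantum and may be entangled.

1. If the pseudoentropy bound is certified by a Gibbs state of an efficient Hamiltonian on the side information, then the loss is at most $2\ell$, and at most $\ell$ for separable leakage. The side information may contain polynomially many qubits.
2. For arbitrary side information containing $q$ qubits, the loss is at most $2\ell+q$. In particular, the chain rule holds for every quantum source with classical side information.
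3. If the source is pseudorandom and a small constant distinguishing advantage is allowed, then the term $q$ can be lowered to any constant fraction of $q$, plus three bits.

For (1) and (2), our reductions cost $2^{\lambda/2}$ times a polynomial, where $\lambda\le 2\ell$ is the entropy charged to the leakage. This exponent is optimal if Grover search is the best attack on some salted pseudorandom generator. Our main tool is an efficient dual solution to a state discrimination problem weighted by an exponentially ill-conditioned Gibbs state. It also yields a quantum Dense Model Theorem for such states.

## 1 Introduction

Pseudoentropy measures how random a source looks to an efficient observer [HILL99]. Its use in leakage-resilient cryptography rests on the Leakage Chain Rule [DP08, RTTV08]: if a source $X$ has pseudoentropy $k$ given side information $Z$, then it has pseudoentropy $k-\ell$ after a further $\ell=O(\log\kappa)$ bits $B$ leak. Here $\kappa$ is the security parameter.

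Chen, Chung, Lai, Vadhan and Wu [CCLVW17] extended this rule to quantum $B$, for classical $X$ and $Z$, and asked what happens when $X$ or $Z$ is quantum. We prove the rule for all quantum sources with classical side information, and for a large class of quantum side information.

In this section all systems have $\mathrm{poly}(\kappa)$ qubits, and $B$ has $\ell=O(\log\kappa)$ qubits unless stated otherwise. Indistinguishability refers to all polynomial circuit sizes and all inverse-polynomial advantages.

### 1.1 Leakage Chain Rule

**Conditional pseudoentropy.** A state $\rho_{XZ}$ has relaxed HILL pseudoentropy $H^{\mathsf{rHILL}}(X|Z)\ge k$ if it is indistinguishable from a state
$$\sigma_{XZ}\le 2^{-k}I_X\otimes\tau_Z,$$
where $\tau_Z$ is some state. We call $\tau_Z$ the *reference state*. When $X$ is pseudorandom given $Z$, the reference state is $\rho_Z$ itself.

**Earlier work.** The proof in [CCLVW17] simulates the leakage by running tomography on distinguishers. This uses many copies of $(X,Z)$, so these systems have to be classical.

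Avidan and Arnon [AA25] and Avidan, Hahn, Renes and Arnon [AHRA25] obtained chain rules with quantum side information for entropies based on unpredictability. Those entropies are incomparable with HILL entropy. For example, they do not assign full entropy to the output of a pseudorandom generator. The second paper records that the HILL chain rule was known only for classical $X$ and $Z$. Related computational divergences are studied in [MRR+25, YHK25].

**Gibbs side information.** An *efficient Gibbs state* is proportional to $e^{-H}$, where $H$ has a block-encoding of fixed polynomial size and normalization. It may also have a classical register with an arbitrary distribution (Definition 2.6). Examples include all classical states and the thermal states of local Hamiltonians at inverse-polynomial temperature. The state need not be efficiently preparable.

**Theorem 1.1** (Chain rule with a Gibbs reference; informal). *Let $\rho_{XZB}$ be any quantum state. If $H^{\mathsf{rHILL}}(X|Z)\ge k$ with an efficient Gibbs reference state, then*
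$$H^{\mathsf{rHILL}}(X|ZB)\ge k-2\ell,$$
*again with an efficient Gibbs reference state. If $B$ is separable from $XZ$, the loss is $\ell$.*

These are the losses in the information-theoretic chain rule, where they are tight [WTHR11]. The formal statement (Theorem 4.3) charges only $\lambda$ bits whenever $\rho_{XZB}\le 2^\lambda\rho_{XZ}\otimes I/2^\ell$. It therefore also covers noisy leakage of polynomial length, as long as $\lambda=O(\log\kappa)$.

**Arbitrary side information.** Without any assumption on the reference state, we pay for the qubits of $Z$ in entropy. The circuit size depends only polynomially on their number.

**Theorem 1.2** (Chain rule for all states; informal). *Let $\rho_{XZB}$ be any state in which $Z$ consists of classical bits and $q$ qubits. Then*
$$H^{\mathsf{rHILL}}(X|Z)\ge k\ \Rightarrow\ H^{\mathsf{rHILL}}(X|ZB)\ge k-2\ell-q.$$
*If $B$ or $XZ$ is classical, then $2\ell$ can be replaced by $\ell$.*

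The case of classical $XZ$ is the theorem of [CCLVW17], and the case $q=0$ answers their question about quantum sources. We do not claim that the term $q$ can be removed for arbitrary states. For pseudorandom sources, the Gibbs chain rule lets us reduce it.

**Theorem 1.3** (Pseudorandom sources; informal). *Let $X$ have $n$ qubits and be pseudorandom given $Z$, where $Z$ consists of classical bits and $q$ qubits in an arbitrary state. For every constant $c\in(0,1)$, we have $H^{\mathsf{rHILL}}(X|ZB)\ge n-2\ell-cq-3$ with distinguishing advantage $c$.*

**The loss in security.** Let $\lambda$ be the entropy charged to $B$. The reductions for Theorems 1.1 and 1.2 multiply the circuit size by $2^{\lambda/2}$, up to polynomial factors in the number of qubits, the inverse error and the Gibbs parameters.

For classical $XZ$ this factor is $2^{\ell/2}$. It was $\mathrm{poly}(2^\ell)$ in [CCLVW17], and it is $\tilde O(2^\ell)$ for the best classical leakage simulator [CCL18]; see [PS16] for classical lower bounds. Section 6 shows that a smaller exponent would give an attack faster than Grover search on salted pseudorandom generators.

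### 1.2 The Dense Model Theorem

The classical Dense Model Theorem [RTTV08] says the following. If $\rho\le 2^\Delta\mu$ with $\Delta=O(\log\kappa)$, and $\mu$ is indistinguishable from $\nu$, then $\rho$ is indistinguishable from some $\rho'\le 2^\Delta\nu$. Chen et al. used pseudorandom pure states to refute this for general quantum $\nu$.

**Theorem 1.4** (Dense Model Theorem; informal). *The Dense Model Theorem holds for all quantum states $\rho,\mu$ whenever $\nu$ is an efficient Gibbs state. If $\nu$ has a classical register, we require $\rho$ to be classical there too.*

Theorems 1.1 and 1.4 both follow from a single chain rule for computational relative min-entropy (Theorem 4.1).

### 1.3 Main Techniques

As in [BSW03, RTTV08, GW11, CCLVW17], we start with a min-max argument. If $\rho$ can be distinguished from every state below an operator $R$, then some efficient observable $E$ has expectation in $\rho$ noticeably larger than
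$$\max\{\operatorname{tr}(E\mu):0\le\mu\le R\}=\min\{\operatorname{tr}(RY):Y\ge0,\ Y\ge E\}.$$
Because a dual solution $Y$ is positive, we can evaluate it on a guess for the leakage, losing a factor $2^\lambda$. The difficulty is to implement $Y$.

Classically, $Y$ is the positive part of $E$. In the quantum case, Helstrom's solution [Hel76] is
$$Y=R^{-1/2}\big(R^{1/2}ER^{1/2}\big)_+R^{-1/2}.$$
Known algorithms for expressions of this kind have cost polynomial in the condition number [LWWZ24], which is exponential for $R\propto e^{-H}$. Even the norm of $Y$ can be exponential.

We replace $E$ by $E-t$ and average $Y$ over a narrow Gaussian shift $t$. This keeps $Y$ almost feasible and almost optimal. We then write $Y$ as an integral of resolvents and move $t$ off the real axis. The resolvents become well conditioned, and $e^H$ enters only through the bounded, smooth function $(\gamma+e^{v+H})^{-1/2}$. Quantum singular value transformation [GSLW19] implements the result. Taming a resolvent by averaging over a random shift is an idea from the theory of disordered systems [Weg81].

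The gap amplification barrier of [CCLVW17] rules out thresholding the acceptance probability on every pure input. Our circuits transform eigenvalues of operators, as in [MW05], so the barrier does not apply.

## 2 Preliminaries

### 2.1 Quantum Information

We write $\pi_A$ for the maximally mixed state on $A$, $\|\cdot\|$ for the operator norm, $E_+$ for the positive part of $E$, and $\operatorname{Im}M=(M-M^\dagger)/2i$. Identity factors are often omitted, and $\log$ has base two. An operator is *classical on* a register $C$ if it is block diagonal in the computational basis of $C$.

**Fact 2.1.** *Let $P\ge0$ act on $AB$, and let $d=\dim B$. Then*
$$P\le d\,(\operatorname{tr}_BP)\otimes I_B,\qquad \operatorname{rank}(\operatorname{tr}_BP)\le d\operatorname{rank}P.$$
*If $P$ is classical on $A$ or on $B$, both bounds hold without the factor $d$. The first also holds without it when $P$ is separable.*

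*Proof.* The average of the $d^2$ conjugates of $P$ by Pauli operators on $B$ is $(\operatorname{tr}_BP)\otimes I/d$, and one of these conjugates is $P$. The rank bound holds because every vector has Schmidt rank at most $d$. In the special cases, $P$ is a positive combination of projectors onto product vectors, each of which satisfies the bounds with factor $1$. In the classical cases, $\operatorname{rank}P$ such vectors suffice. ∎

We use three standard facts.

- The function $x/(1+x)$ is operator monotone on $[0,\infty)$.
- The Golden–Thompson inequality says that $\operatorname{tr}e^{P+P'}\le\operatorname{tr}(e^Pe^{P'})$ for Hermitian $P,P'$.
- By the matrix Hoeffding inequality [Tro12], a convex combination of $N$-qubit operators $0\le D_i\le I$ is within $\delta$ in norm of an average of $O(N/\delta^2)$ of them.

### 2.2 Computational Notions

The *size* of a circuit is its number of arbitrary two-qubit gates. Passing to a fixed universal gate set costs polylogarithmic factors, by the Solovay–Kitaev theorem. Ancillas start in $|0\rangle$, so there is no quantum advice.

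A *test of size $s$* is an operator $D=\langle0|U^\dagger\Pi U|0\rangle$, where $U$ has size at most $s$ and $\Pi$ projects one qubit onto a basis state. We write $\rho\approx_{s,\varepsilon}\sigma$ if $|\operatorname{tr}D(\rho-\sigma)|\le\varepsilon$ for all such $D$. The following notions are from [CCLVW17].

**Definition 2.2.**

- $H^{\mathsf{rHILL}}_{s,\varepsilon}(X|Z)_\rho\ge k$, with reference state $\tau_Z$, if $\rho_{XZ}\approx_{s,\varepsilon}\sigma_{XZ}$ for a state $\sigma_{XZ}\le2^{-k}I\otimes\tau_Z$. If also $\sigma_Z=\rho_Z$, we write $H^{\mathsf{HILL}}_{s,\varepsilon}(X|Z)_\rho\ge k$.
- $D^{\mathsf{HILL\text{-}1}}_{s,\varepsilon}(\rho\|\nu)\le\Delta$ if $\rho\approx_{s,\varepsilon}\rho'$ for a state $\rho'\le2^\Delta\nu$.
- $D^{\mathsf{pseudo}}_{s,\varepsilon}(\rho\|\nu)\le\Delta$ if $\operatorname{tr}(D\rho)\le2^\Delta\operatorname{tr}(D\nu)+\varepsilon$ for every test $D$ of size $s$.

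The second condition implies the third. If $X$ has $n$ qubits, the first is the second with $\nu=\pi_X\otimes\tau_Z$ and $\Delta=n-k\ge0$.

### 2.3 Efficient Operators

**Definition 2.3.** Let $s_0\ge1$ and $T\ge2$. An operator $M$ is *$(s_0,T)$-efficient* if, for every integer $p\ge1$, there are a number $1\le\alpha\le(Tp)^{O(1)}$ and a circuit $U$ of size $s_0(Tp)^{O(1)}$ such that
$$\|M-\alpha\langle0|U|0\rangle\|\le2^{-p}.$$

The next two lemmas are consequences of [GSLW19], proved in Appendix A. Each construction applies them a bounded number of times, so the hidden exponents remain absolute constants.

**Lemma 2.4.** *Fix $s_0$ and $T$.*

*(a) Tests of size $s_0T^{O(1)}$ are efficient. So are sums of $T^{O(1)}$ one-qubit Pauli operators with coefficients of modulus at most $T^{O(1)}$.*

*(b) Efficient operators are closed under sums, products, adjoints, tensoring with the identity, and multiplication by scalars of modulus at most $T^{O(1)}$. They are also closed under $M\mapsto\langle+|^{\otimes b}M|+\rangle^{\otimes b}$ for $b\le T^{O(1)}$.*

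*(c) Let $M$ be Hermitian and efficient. Suppose $f$ is analytic on a strip $|\operatorname{Im}z|\le u$ with $u\ge T^{-O(1)}$, and $|f(z)|\le T^{O(1)}(1+|z|)$ there. Then $f(M)$ is efficient.*

**Lemma 2.5.** *Let $M$ be a Hermitian $(s_0,T)$-efficient operator on $AB$, where $B$ has at most $T$ qubits. Let $\omega_B$ have a purification prepared by $s_0T^{O(1)}$ gates. For $0\le a\le2^{T^{O(1)}}$, define*
$$J=\operatorname{tr}_B\big[M^2(I\otimes\omega)\big],\qquad\Theta=aJ(I+aJ)^{-1}.\tag{2.1}$$
*Then for every $\eta\ge2^{-T^{O(1)}}$, there is a test of size $(1+\sqrt a)\,s_0T^{O(1)}$ within $\eta$ of $\Theta$ in norm.*

### 2.4 Gibbs States

**Definition 2.6.** A state $\nu$ is *$(g,L)$-Gibbs* relative to a possibly empty register $C$ if
$$\nu=\sum_c m_c\,|c\rangle\langle c|\otimes e^{-H_c},\qquad m_c\ge0,\tag{2.2}$$
and the Hermitian operator $H=\sum_c|c\rangle\langle c|\otimes H_c$ equals $\alpha\langle0|U|0\rangle$ for some $0\le\alpha\le L$ and some circuit $U$ of size at most $g$.

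The weights $m_c$ need not be efficiently computable. We always take $C$ to be a register on which the state $\rho$ under study is classical. Here are three examples.

- A classical state tensored with a maximally mixed state is Gibbs with $H=0$.
- If $H$ is a sum of polynomially many Pauli strings with polynomially bounded real coefficients, then $e^{-H}/\operatorname{tr}e^{-H}$ is Gibbs with polynomial $g$ and $L$.
- Every $q$-qubit state with eigenvalues at least $e^{-L}$ is $(O(4^q),L)$-Gibbs, by synthesizing a unitary dilation of $H/L$ [SBM06].

From now on, $s'\ge1$, $\varepsilon\in[0,1]$ and $\delta\in(0,1/2]$.

## 3 Efficient Dual Solutions

For $R\ge0$ and Hermitian $E$, define
$$\Lambda_R(E)=\max\{\operatorname{tr}(E\mu):0\le\mu\le R\}.$$

### 3.1 The Min-Max Step

**Lemma 3.1.** *Let $\rho$ be an $N$-qubit state, and let $R\ge0$ with $\operatorname{tr}R\ge1$. Assume both are classical on $C$. Suppose that*
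$$\operatorname{tr}(E\rho)\le\Lambda_R(E)+\varepsilon_0$$
*whenever $E=D-\theta$, where $\theta\in[0,1]$ and $D$ is a test of size $O(s'N/\delta^2)$ that is classical on $C$. Then there is a state $\rho'\le R$, classical on $C$, with $\rho\approx_{s',\varepsilon_0+\delta}\rho'$.*

*Proof.* Let $\mathcal K$ be the set of states below $R$, and let $\mathcal K_C$ consist of those that are classical on $C$. Both sets are compact and convex, and both contain $R/\operatorname{tr}R$. The tests of size $s'$ form a compact set closed under $D\mapsto I-D$.

Suppose the conclusion fails. By the min-max theorem, some convex combination $\bar D$ of these tests satisfies $\operatorname{tr}\bar D(\rho-\rho')>\varepsilon_0+\delta$ for all $\rho'\in\mathcal K_C$. Approximate $\bar D$ within $\delta/2$ by an average of $O(N/\delta^2)$ tests.

Let $D$ measure $C$ and then run a random one of these tests. Measuring $C$ fixes $\rho$ and maps $\mathcal K$ into $\mathcal K_C$. Hence
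$$\operatorname{tr}(D\rho)>h+\varepsilon_0,\qquad\text{where } h=\max_{\rho'\in\mathcal K}\operatorname{tr}(D\rho').$$

A second application of the min-max theorem gives
$$\min_{\theta\in[0,1]}\big[\theta+\Lambda_R(D-\theta)\big]=\max_{0\le\mu\le R}\big[\operatorname{tr}(D\mu)-(\operatorname{tr}\mu-1)_+\big].$$
The right side is at most $h$. Indeed, if $\operatorname{tr}\mu>1$, normalize $\mu$. If $\operatorname{tr}\mu<1$, move $\mu$ toward $R$ until its trace is one. Since $0\le D\le I$, neither operation lowers the objective.

The minimizing $\theta$ therefore satisfies $\operatorname{tr}((D-\theta)\rho)>\Lambda_R(D-\theta)+\varepsilon_0$, a contradiction. ∎

### 3.2 Averaging the Helstrom Solution

**Lemma 3.2** (Main Lemma). *Let $R\ge0$ have the form (2.2), where $H$ is $(s_0,T)$-efficient, $\|H\|\le T$ and $\operatorname{tr}R\le e^T$. Let $E$ be Hermitian, $(s_0,T)$-efficient and classical on $C$, with $\|E\|\le1$. If $\delta\ge1/T$, then there is a Hermitian $(s_0,T)$-efficient operator $M$ such that*
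$$M^2\ge E-2\delta,\qquad\operatorname{tr}(RM^2)\le\Lambda_R(E)+\delta.$$

*Proof.* Put $\gamma=\delta/\sqrt{2T}$, and let $\varphi$ be the Gaussian density with mean $\delta$ and variance $\gamma^2$. For real $t$, define
$$S_t=e^{-H/2}(E-t)e^{-H/2},\qquad Y_t=e^{H/2}(S_t)_+e^{H/2},\qquad Y=\int\varphi(t)Y_t\,dt.$$

**Claim 3.3.** *$Y\ge0$, $Y\ge E-\delta$, and $\operatorname{tr}(RY)\le\Lambda_R(E)+\delta$.*

*Proof of Claim 3.3.* Averaging the inequalities $Y_t\ge0$ and $Y_t\ge E-t$ gives the first two assertions.

The operator $S_t$ is classical on $C$. Let $P_c$ project onto the positive eigenspace of its block $S_{t,c}$, and set
$$\mu=\sum_cm_c|c\rangle\langle c|\otimes e^{-H_c/2}P_ce^{-H_c/2}.$$
Then $0\le\mu\le R$, and
$$\operatorname{tr}(RY_t)=\sum_cm_c\operatorname{tr}(S_{t,c})_+=\operatorname{tr}((E-t)\mu)\le\Lambda_R(E)+(-t)_+e^T.$$
Finally,
$$\int\varphi(t)(-t)_+\,dt\le e^{-\delta^2/2\gamma^2}\int_0^\infty\frac{x\,e^{-x^2/2\gamma^2}}{\gamma\sqrt{2\pi}}\,dx=\frac{\gamma e^{-T}}{\sqrt{2\pi}}\le\delta e^{-T}.\qquad∎$$

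For real $v$ and $\operatorname{Im}z\ge0$, let
$$W_v=e^{v+H},\qquad F(z,v)=(E-z)(E-z-iW_v)^{-1}(E-z).$$
The imaginary part of $E-z-iW_v$ is at most $-(\operatorname{Im}z+e^{v-T})$. So the inverse exists, is analytic in $z$, and satisfies
$$\|(E-z-iW_v)^{-1}\|\le(\operatorname{Im}z+e^{v-T})^{-1}.\tag{3.1}$$

**Claim 3.4.** *For real $t$,*
$$Y_t=\frac{E-t}{2}+\frac1\pi\int_{-\infty}^{\infty}\operatorname{Im}F(t,v)\,dv,$$
*and $\|\operatorname{Im}F(t,v)\|\le\min\{2e^{T+v},\,(1+|t|)^2e^{T-v}\}$.*

*Proof of Claim 3.4.* Every real $x$ satisfies
$$x_+=\frac x2+\frac1\pi\int_0^\infty\frac{x^2}{x^2+y^2}\,dy=\frac x2+\frac1\pi\int_{-\infty}^\infty\operatorname{Im}\frac{x^2}{x-ie^v}\,dv.$$
Apply this identity to $S_t$ and multiply on both sides by $e^{H/2}$. Since $S_t-ie^v=e^{-H/2}(E-t-iW_v)e^{-H/2}$, we have
$$e^{H/2}S_t(S_t-ie^v)^{-1}S_te^{H/2}=F(t,v).$$
This proves the formula.

The second bound in the minimum follows from (3.1). For the first, write $W=W_v$ and expand $E-t=(E-t-iW)+iW$ in the two outer factors of $F$. This gives
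$$F(t,v)=E-t+iW-W^{1/2}\big(W^{-1/2}(E-t)W^{-1/2}-i\big)^{-1}W^{1/2}.$$
The inverse here has norm at most one, so $\|\operatorname{Im}F(t,v)\|\le2\|W\|\le2e^{T+v}$. ∎

**Claim 3.5.** *$Y$ is $(s_0,T)$-efficient.*

*Proof of Claim 3.5.* Fix $p$, and let $V$ be a large constant multiple of $T+p$. By Claim 3.4, the double integral defining $Y$ converges absolutely. Restricting it to $|v|\le V$ changes it by $O(e^{T-V})$.

*Shifting the contour.* For fixed $v$, the function $\varphi(z)F(z,v)$ is analytic on $0\le\operatorname{Im}z\le\gamma$ and has Gaussian decay there. Cauchy's theorem gives
$$\int\varphi(t)F(t,v)\,dt=\int\Psi(t,v)\,dt,\qquad\text{where }\Psi(t,v)=\varphi(t+i\gamma)F(t+i\gamma,v).$$
By (3.1), $\|\Psi(t,v)\|\le\sqrt e\,\varphi(t)(2+|t|)^2/\gamma$. Restricting also to $|t|\le V$ therefore costs $O(V/\gamma)e^{-\Omega(V^2)}$.

*Discretizing.* On $[-V,V]^2$, the resolvent in $\Psi$ has norm at most $1/\gamma\le2T^{3/2}$, and $\|W_v\|\le e^{V+T}$. Hence both partial derivatives of $\Psi$ have norm at most $e^{O(V)}$. Use the midpoint rule on a $2^b\times2^b$ grid, with $b=O(V)$. For suitable constants, the operator
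$$Y^{(p)}=\frac{E-\delta}{2}+\frac{4V^2}{\pi}\operatorname{Im}\Big[4^{-b}\sum_{(t,v)\in\text{grid}}\Psi(t,v)\Big]$$
is within $2^{-p-1}$ of $Y$.

*Implementing the sum.* Add two $b$-qubit registers. Let $\hat t$ and $\hat v$ be the operator $V\sum_{j=1}^b2^{-j}\mathsf Z_j$ on the first and second register, respectively, where $\mathsf Z_j$ is the Pauli $\mathsf Z$ on qubit $j$. Their eigenvalues are the grid coordinates.

Set $K=(\gamma+e^{\hat v+H})^{-1/2}$. The block diagonal operator with blocks $\Psi(t,v)$ is then
$$\hat\Psi=\varphi(\hat t+i\gamma)\,(E-\hat t-i\gamma)\,K\big(K(E-\hat t)K-i\big)^{-1}K\,(E-\hat t-i\gamma).$$
This expression applies three functions to Hermitian operators:

- $(\gamma+e^z)^{-1/2}$, which is analytic and bounded by $\gamma^{-1/2}$ on $|\operatorname{Im}z|\le1$, because $\operatorname{Re}e^z>0$ there;
- $(z-i)^{-1}$, which is analytic and bounded by $2$ on $|\operatorname{Im}z|\le1/2$;
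- $\varphi(z+i\gamma)$, which is analytic and bounded by $3/\gamma$ on $|\operatorname{Im}z|\le\gamma$.

A bounded number of applications of Lemma 2.4 shows that $\hat\Psi$ is $(s_0,Tp)$-efficient. The grid average equals $\langle+|^{\otimes2b}\hat\Psi|+\rangle^{\otimes2b}$, so $Y^{(p)}$ is also $(s_0,Tp)$-efficient. Encoding it to precision $2^{-p-1}$ proves the claim. ∎

To finish the proof of the lemma, let $f(z)=z(z^2+\delta^2)^{-1/4}$ and $M=f(Y)$. On $|\operatorname{Im}z|\le\delta/2$ we have $\operatorname{Re}(z^2+\delta^2)\ge3\delta^2/4$, so $M$ is efficient by Lemma 2.4(c). For $y\ge0$,
$$y-\delta\le\frac{y^2}{y+\delta}\le f(y)^2\le y.$$
Thus $Y-\delta\le M^2\le Y$, and Claim 3.3 gives both required inequalities. ∎

## 4 Computational Leakage Chain Rules

### 4.1 Relative Min-Entropy

Call a state $\omega_B$ *admissible* if it is $(g,L)$-Gibbs with no classical register and has a purification prepared by $g+N$ gates, where $N$ is the total number of qubits. The maximally mixed state is always admissible.

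**Theorem 4.1.** *Let $\rho_{AB}$ be an $N$-qubit state that is classical on a possibly empty register $C\subseteq A$. Let $\nu_A$ be $(g,L)$-Gibbs relative to $C$. Suppose $\rho_{AB}\le2^\lambda\rho_A\otimes\omega_B$ for an admissible $\omega_B$. Then for $\Delta\ge0$ and*
$$s=2^{\lambda/2}(s'+g)\cdot\mathrm{poly}(N,L,\Delta+\lambda,1/\delta),$$
*we have*
$$D^{\mathsf{pseudo}}_{s,\varepsilon}(\rho_A\|\nu_A)\le\Delta\quad\Rightarrow\quad D^{\mathsf{HILL\text{-}1}}_{s',\,2\sqrt\varepsilon+\delta}(\rho_{AB}\|\nu_A\otimes\omega_B)\le\Delta+\lambda.$$

The parameter $\lambda$ bounds the max-information of [BCR11], here with the second state fixed to be $\omega_B$.

*Proof.* Set $\delta_0=\delta/7$, $s_0=s'+g$ and $T=N+2L+\Delta+\lambda+1/\delta_0$. The operator $R=2^{\Delta+\lambda}\nu\otimes\omega$ satisfies the hypotheses of Lemma 3.2, with $H$ the sum of the two Hamiltonians.

Fix an operator $E$ as in Lemma 3.1, with $\delta_0$ in place of $\delta$. It suffices to prove
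$$\operatorname{tr}(E\rho_{AB})\le\Lambda_R(E)+2\sqrt\varepsilon+6\delta_0.\tag{4.1}$$
Take $M$ from Lemma 3.2, again with $\delta_0$. Put $\xi=\sqrt\varepsilon+\delta_0$ and $a=\xi2^\lambda$. Define $J$ and $\Theta$ by (2.1), and let $G=I-\Theta=(I+aJ)^{-1}$. These three operators act only on $A$.

First we remove the leakage by a gentle measurement argument. Let $\psi$ purify $\rho_{AB}$. Since $\|E\|,\|G\|\le1$,
$$\langle\psi,E\psi\rangle-\langle G\psi,EG\psi\rangle=\langle\Theta\psi,E\psi\rangle+\langle G\psi,E\Theta\psi\rangle\le2\|\Theta\psi\|\le\xi+\frac{\operatorname{tr}(\Theta^2\rho_A)}{\xi}.$$
Using $E\le M^2+2\delta_0$ and the hypothesis on $\rho_{AB}$,
$$\langle G\psi,EG\psi\rangle\le2\delta_0+2^\lambda\operatorname{tr}\big[M^2(G\rho_AG\otimes\omega)\big]=2\delta_0+\frac{\operatorname{tr}(G\Theta\rho_A)}{\xi}.$$
Since $\Theta^2+G\Theta=\Theta$, adding these inequalities gives
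$$\operatorname{tr}(E\rho_{AB})\le\frac{\operatorname{tr}(\Theta\rho_A)}{\xi}+\xi+2\delta_0.\tag{4.2}$$

By Lemma 2.5, $\Theta$ is within $2^{-\Delta}\delta_0^2$ of a test of size $s$. The hypothesis on $\rho_A$ therefore gives
$$\operatorname{tr}(\Theta\rho_A)\le2^\Delta\operatorname{tr}(\Theta\nu)+\varepsilon+2\delta_0^2.$$
Moreover, $\Theta\le aJ$, so
$$2^\Delta\operatorname{tr}(\Theta\nu)\le\xi\operatorname{tr}(RM^2)\le\xi\big(\Lambda_R(E)+\delta_0\big).$$
Substituting into (4.2) and using $(\varepsilon+2\delta_0^2)/\xi\le\sqrt\varepsilon+2\delta_0$ proves (4.1). ∎

**Corollary 4.2** (Dense Model Theorem). *Let $\rho,\mu,\nu$ be $N$-qubit states, with $\rho$ classical on $C$ and $\nu$ a $(g,L)$-Gibbs state relative to $C$. Suppose $\rho\le2^\Delta\mu$ and $\mu\approx_{s,\varepsilon}\nu$, where $s=(s'+g)\,\mathrm{poly}(N,L,\Delta,1/\delta)$. Then some state $\rho'\le2^\Delta\nu$ satisfies $\rho\approx_{s',\varepsilon'}\rho'$, with $\varepsilon'=2\sqrt{2^\Delta\varepsilon}+\delta$.*

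*Proof.* We may assume $2^\Delta\varepsilon\le1$. The hypotheses give $D^{\mathsf{pseudo}}_{s,2^\Delta\varepsilon}(\rho\|\nu)\le\Delta$. Apply Theorem 4.1 with $B$ empty. ∎

### 4.2 Gibbs Side Information

From now on, $\rho_{XZB}$ has $N$ qubits, of which $n$ belong to $X$ and $\ell$ to $B$. We write $Z=CQ$, where $\rho$ is classical on the possibly empty register $C$, and $Q$ has $q$ qubits.

**Theorem 4.3.** *Suppose $\rho_{XZB}\le2^\lambda\rho_{XZ}\otimes\omega_B$ for an admissible $\omega_B$, and let*
$$s=2^{\lambda/2}(s'+g)\cdot\mathrm{poly}(N,L,\lambda,|k|,1/\delta).$$
*If $H^{\mathsf{rHILL}}_{s,\varepsilon}(X|Z)\ge k$ with a reference state $\tau_Z$ that is $(g,L)$-Gibbs relative to $C$, then*
$$H^{\mathsf{rHILL}}_{s',\,2\sqrt\varepsilon+\delta}(X|ZB)\ge k-\lambda$$
*with reference state $\tau_Z\otimes\omega_B$. One can always take $\omega_B=\pi_B$ and $\lambda=2\ell$. If $B$ is separable from $XZ$, one can take $\lambda=\ell$.*

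*Proof.* Apply Theorem 4.1 with $A=XZ$, $\nu=\pi_X\otimes\tau_Z$ and $\Delta=n-k$. The two values of $\lambda$ come from Fact 2.1. ∎

For an example with long leakage, suppose each leaked qubit passes through the channel $r\cdot\mathrm{id}+(1-r)\mathcal D$, where $\mathcal D$ is completely depolarizing. The map $4\mathcal D-\mathrm{id}$ is completely positive, so we can take $\lambda=\ell\log(1+3r)$.

In the following two situations, nothing has to be assumed about the reference state.

**Corollary 4.4.** *Let $\lambda$ and $s$ be as in Theorem 4.3, with $\omega_B=\pi_B$.*

*(a) Suppose $C$ is empty, and take $g=O(4^q)$ and $L=O(q+\log(1/\delta))$. Then $H^{\mathsf{rHILL}}_{s,\varepsilon}(X|Z)\ge k$ implies $H^{\mathsf{rHILL}}_{s',2\sqrt\varepsilon+3\delta}(X|ZB)\ge k-\lambda$.*

*(b) Suppose $\rho_Z$ is $(g,L)$-Gibbs relative to $C$. Then $H^{\mathsf{HILL}}_{s,\varepsilon}(X|Z)\ge k$ implies $H^{\mathsf{rHILL}}_{s',2\sqrt\varepsilon+5\delta}(X|ZB)\ge k-\lambda-4\log(1/\delta)$.*

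*Proof.* Let $\sigma\le2^{-k}I\otimes\tau$ witness the hypothesis.

(a) Mix each of $\sigma$ and $\tau$ with the maximally mixed state, giving the latter weight $\delta^2$. Since $k\le n$, the operator inequality is preserved. The new reference state is $(g,L)$-Gibbs. Apply Theorem 4.3 with error $\varepsilon+\delta^2$.

(b) We use the smoothing argument of [TSSR11]. Work on the support of $\rho_Z=\sigma_Z$, compressing $\tau$ to it, and put $\eta=\delta^4$. Let $\Pi$ project onto the eigenspaces of $\rho_Z^{-1/2}\tau\rho_Z^{-1/2}$ with eigenvalue at most $1/\eta$. Markov's inequality gives $\operatorname{tr}(\rho_Z(I-\Pi))\le\eta$.

For $\Gamma=\rho_Z^{1/2}\Pi\rho_Z^{-1/2}$, we have
$$\Gamma\sigma\Gamma^\dagger\le R_0:=2^{-k}\eta^{-1}I\otimes\rho_Z.$$
If $\psi$ purifies $\sigma$, then
$$\|(I-\Gamma)\psi\|^2=1-\|\Gamma\psi\|^2=\operatorname{tr}(\rho_Z(I-\Pi))\le\eta.$$
Move $\Gamma\sigma\Gamma^\dagger$ toward $R_0$ until its trace is one. The resulting state is below $R_0$, and it differs from $\sigma$ by at most $2\sqrt\eta+\eta\le3\delta^2$ on every test. Apply Theorem 4.3 with reference state $\rho_Z$ and error $\varepsilon+3\delta^2$. ∎

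### 4.3 Arbitrary Side Information

For arbitrary $Z$, we use a reference state that is maximally mixed on $Q$. A rank argument then avoids the square root in the error.

**Theorem 4.5.** *Let $\lambda=\ell$ if $\rho$ is classical on $B$ or on $XZ$, and let $\lambda=2\ell$ otherwise. For $s=2^{\lambda/2}s'\cdot\mathrm{poly}(N,1/\delta)$,*
$$H^{\mathsf{rHILL}}_{s,\varepsilon}(X|Z)\ge k\quad\Rightarrow\quad H^{\mathsf{rHILL}}_{s',\,\varepsilon+\delta}(X|ZB)\ge k-\lambda-q.$$

*Proof.* Let $\sigma\le2^{-k}I\otimes\tau$ witness the hypothesis. Let $p_c$ be the probability of outcome $c$ when $C$ is measured in $\tau$. Define
$$R=2^{\lambda-k-\ell}\sum_cp_c|c\rangle\langle c|\otimes I_{XQB}.$$
This is $2^{-(k-\lambda-q)}I_X$ tensored with a state on $ZB$, and $\operatorname{tr}R\ge1$.

Set $\delta_0=\delta/6$, $s_0=s'$ and $T=N+1/\delta_0$. We apply Lemma 3.1 with $\delta_0$. Its classical register is $C$ in general, and $CB$ or $XZ$ in the two special cases. Fix $E$ as in that lemma, and let $P_t$ project onto the eigenspaces of $E$ with eigenvalue greater than $t$.

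Fix $t\in[0,1]$. Put $a=4\cdot2^\lambda/\delta_0$ and $\beta=\delta_0^{-1}\ln(a/\delta_0)$, and define
$$M=\big(I+e^{-\beta(E-t-\delta_0)}\big)^{-1}.$$
The underlying function is analytic and bounded by $1$ on $|\operatorname{Im}z|\le1/\beta$, so $M$ is efficient. Also,
$$\tfrac14P_{t+\delta_0}\le M^2\le P_t+\delta_0/a.\tag{4.3}$$

Define $J$ and $\Theta$ by (2.1), with $\omega=\pi_B$. Let $\Pi$ project onto the support of $\operatorname{tr}_BP_t$. Fact 2.1 gives $M^2\le2^\lambda J\otimes I$. Together with (4.3), this yields
$$aJ\otimes I\ge P_{t+\delta_0}/\delta_0,\qquad aJ\le a\Pi+\delta_0.$$
By operator monotonicity of $x/(1+x)$,
$$\Theta\otimes I\ge(1-\delta_0)P_{t+\delta_0},\qquad\Theta\le\Pi+\delta_0.\tag{4.4}$$

Both $\Pi$ and $P_t$ are classical on $C$, and $\langle c|\tau|c\rangle\le p_cI_Q$. Applying the rank bound of Fact 2.1 in each block gives
$$\operatorname{tr}(\Pi\sigma)\le2^{-k}\sum_cp_c\operatorname{rank}\Pi_c\le2^{\lambda-k-\ell}\sum_cp_c\operatorname{rank}P_{t,c}=\operatorname{tr}(RP_t).$$
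By Lemma 2.5, $\Theta$ is within $\delta_0$ of a test of size $s$. Therefore (4.4) implies
$$\operatorname{tr}(P_{t+\delta_0}\rho)\le\operatorname{tr}(\Theta\rho_{XZ})+\delta_0\le\operatorname{tr}(\Theta\sigma)+\varepsilon+3\delta_0\le\operatorname{tr}(RP_t)+\varepsilon+4\delta_0.$$

Now integrate over $t\in[0,1]$. Since $\int_0^1P_t\,dt=E_+$ and $\int_0^1P_{t+\delta_0}\,dt\ge E-\delta_0$, we obtain
$$\operatorname{tr}(E\rho)\le\operatorname{tr}(RE_+)+\varepsilon+5\delta_0.$$
Finally, $R$ commutes with $E$, so choosing $\mu=RP_0$ shows that $\operatorname{tr}(RE_+)\le\Lambda_R(E)$. Lemma 3.1 completes the proof. ∎

## 5 Application to Pseudorandom Sources

We now apply Theorem 4.1 to side information that need not be Gibbs. We construct a Gibbs state that dominates $\rho_Z$ for tests larger than its own Hamiltonian. Boosting against a growing class of tests appears classically in [DKRRY21, DT25]. Here we take large steps, which spends entropy to shorten the iteration.

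**Theorem 5.1.** *Suppose $\rho_{XZB}\le2^\lambda\rho_{XZ}\otimes\pi_B$, and let $3\le w\le q+3$. If $\rho_{XZ}\approx_{s,\varepsilon}\pi_X\otimes\rho_Z$ for*
$$s=s'\cdot\big(2^\lambda N/\delta\big)^{O(1+q/(w\delta^2))},$$
*then $H^{\mathsf{rHILL}}_{s',\,2\sqrt\varepsilon+3\delta}(X|ZB)\ge n-\lambda-w$.*

*Proof.* We may assume $\varepsilon\le1/4$. Put $b=w\ln2\ge2$ and $r=\lfloor2q/(w\delta^2)\rfloor+1$. We construct tests $D_0,D_1,\dots$ on $Z$ that are classical on $C$, together with states
$$\tau_j\propto(\rho_C\otimes I_Q)\exp\Big(b\sum_{i<j}D_i\Big).$$
For $j\le r$, a linear combination of block-encodings shows that $\tau_j$ is $(g_j,br)$-Gibbs, where $g_j$ is linear in the total size of the preceding tests. Let $s^{(j)}$ be the size required by Theorem 4.1 for $\nu=\pi_X\otimes\tau_j$ and $\Delta=w$.

Stop at step $j$ if
$$D^{\mathsf{pseudo}}_{s^{(j)},\delta^2}(\pi_X\otimes\rho_Z\,\|\,\pi_X\otimes\tau_j)\le w.\tag{5.1}$$
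Otherwise, take a violating test, supply it with $\pi_X$, and let it measure $C$ first. This gives a test $D_j$ of size $s^{(j)}+O(N)$ with
$$\operatorname{tr}(D_j\rho_Z)>2^w\operatorname{tr}(D_j\tau_j)+\delta^2.$$

Work on the support of $\rho_C\otimes I_Q$, and consider the relative entropy $\Phi_j=\operatorname{tr}\rho_Z(\ln\rho_Z-\ln\tau_j)$. We have $\Phi_j\ge0$ and $\Phi_0\le q\ln2$. By Golden–Thompson,
$$z_j:=\operatorname{tr}e^{\ln\tau_j+bD_j}\le\operatorname{tr}(\tau_je^{bD_j})\le1+2^w\operatorname{tr}(D_j\tau_j)\le1+\operatorname{tr}(D_j\rho_Z).$$
Consequently,
$$\Phi_j-\Phi_{j+1}=b\operatorname{tr}(D_j\rho_Z)-\ln z_j\ge(b-1)\operatorname{tr}(D_j\rho_Z)>b\delta^2/2.$$
The process therefore stops at some $j<r$.

Each step multiplies the size bound by $(2^\lambda N/\delta)^{O(1)}$, because the bound in Theorem 4.1 is linear in $g$. Thus $s^{(j)}\le s$. Pseudorandomness and (5.1) now give
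$$D^{\mathsf{pseudo}}_{s^{(j)},\varepsilon+\delta^2}(\rho_{XZ}\|\pi_X\otimes\tau_j)\le w,$$
and Theorem 4.1 yields the conclusion. ∎

Taking $w=cq+3$ and a small constant $\delta$ gives Theorem 1.3. For constant $\delta$ and $\lambda=O(\log N)$, taking $w=\sqrt q+3$ gives an additional entropy loss of $\sqrt q+3$, at the price of a factor $N^{O(1+\sqrt q)}$ in size.

**Open Problem.** Does Theorem 1.3 hold with inverse-polynomial distinguishing advantage?

## 6 Barriers to Further Improvement

We first consider the factor $2^{\lambda/2}$. The example below combines superdense coding with the familiar attack of leaking the seed of a generator.

**Proposition 6.1.** *Let $\mathsf{Prg}$ be computed by a classical circuit of size $t$ that maps a salt $C$ and a $2\ell$-bit seed $K$ to $n$ bits. Suppose that $(C,\mathsf{Prg}(C,K))$ is $(s+\ell,\varepsilon)$-indistinguishable from uniform when $C$ and $K$ are uniform. Then there is a state with $\ell$ qubits of leakage and $q=\ell$ such that $H^{\mathsf{rHILL}}_{s,\varepsilon}(X|Z)\ge n$ with reference state $\pi_Z$, but*
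$$H^{\mathsf{rHILL}}_{O(t+n+\ell),\,1/2}(X|ZB)\le1.$$

*Proof.* Let $X=\mathsf{Prg}(C,K)$, and let $QB$ hold the $\ell$ Bell pairs labelled by $K$. Then $\rho_{XZ}=\rho_{XC}\otimes\pi_Q$, which proves the first assertion.

Consider the test that reads $K$ from $QB$ and checks that $X=\mathsf{Prg}(C,K)$. It accepts $\rho$ with certainty. It has the form $\sum_x|x\rangle\langle x|\otimes\Pi_x$ with $\sum_x\Pi_x=I$. Hence it accepts any state below $2^{-k}I\otimes\tau_{ZB}$ with probability at most $2^{-k}$. ∎

Assume there are such generators with $n=4\ell$, $t=\mathrm{poly}(\ell)$, $\varepsilon=1/100$ and $s=2^\ell/\mathrm{poly}(\ell)$. This says that Grover search is essentially the best attack, as it is in the random oracle model with a long salt [Liu23, Theorems 1.2 and 1.3]. Then, for any constant $c>0$, the factor $2^{\lambda/2}$ in Theorems 4.3 and 4.5 cannot be replaced by $2^{(1/2-c)\lambda}$. Leaking the seed in the clear gives the same conclusion for classical leakage.

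The other two barriers are unconditional.

**Proposition 6.2.** *In Theorem 4.1:*

*(a) the Gibbs assumption on $\nu$ cannot be omitted;*

*(b) the term $2\sqrt\varepsilon$ cannot be replaced by $o(\sqrt\varepsilon)$.*

*Proof.* (a) We adapt the counterexample of [CCLVW17]. There is a pure state $\nu$ on $O(\log(s/\varepsilon))$ qubits with $\nu\approx_{s,\varepsilon}\pi_A$ [BMW09]. Let $A$ be a uniform string, and let $B$ be a copy of its first bit. The remaining hypotheses hold with $\Delta=0$ and $\lambda=1$.

Every state below $2\nu\otimes\pi_B$ is a product state with marginal $\nu$ on $A$. It passes the test "$B$ equals the first bit of $A$" with probability at most $1/2+\varepsilon$, whereas $\rho$ always passes.

(b) For $0<\varepsilon\le1/2$, let $\rho_{AB}$ be the pure state $\sqrt{1-\varepsilon}\,|00\rangle+\sqrt\varepsilon\,|11\rangle$, and let $\nu=\operatorname{diag}(1-\varepsilon/32,\varepsilon/32)$. The hypotheses hold for every $s$, with $\Delta=0$ and $\lambda=2$.

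A state $\rho'\le4\nu\otimes\pi_B$ has $\langle11|\rho'|11\rangle\le\varepsilon/16$, and hence $|\langle00|\rho'|11\rangle|\le\sqrt\varepsilon/4$. The constant-size test $\frac12(I+|00\rangle\langle11|+|11\rangle\langle00|)$ distinguishes it from $\rho$ with advantage at least $\sqrt{\varepsilon(1-\varepsilon)}-\sqrt\varepsilon/4\ge\sqrt\varepsilon/4$. ∎

## References

- [AA25] N. Avidan, R. Arnon. Quantum computational unpredictability entropy and quantum leakage resilience. arXiv:2505.13710.
- [AHRA25] N. Avidan, T. A. Hahn, J. M. Renes, R. Arnon. Fully quantum computational entropies. arXiv:2506.14068.
- [BCR11] M. Berta, M. Christandl, R. Renner. The quantum reverse Shannon theorem based on one-shot information theory. *Commun. Math. Phys.*, 2011.
- [BMW09] M. Bremner, C. Mora, A. Winter. Are random pure states useful for quantum computation? *Phys. Rev. Lett.*, 2009.
- [BSW03] B. Barak, R. Shaltiel, A. Wigderson. Computational analogues of entropy. RANDOM 2003.
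- [CCL18] Y.-H. Chen, K.-M. Chung, J.-J. Liao. On the complexity of simulating auxiliary input. EUROCRYPT 2018.
- [CCLVW17] Y.-H. Chen, K.-M. Chung, C.-Y. Lai, S. Vadhan, X. Wu. Computational notions of quantum min-entropy. arXiv:1704.07309.
- [DKRRY21] C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Outcome indistinguishability. STOC 2021.
- [DP08] S. Dziembowski, K. Pietrzak. Leakage-resilient cryptography. FOCS 2008.
- [DT25] C. Dwork, P. Tankala. Supersimulators. arXiv:2509.17994 (superseded by arXiv:2511.03653).
- [GSLW19] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019. Numbering follows arXiv:1806.01838.
- [GW11] C. Gentry, D. Wichs. Separating succinct non-interactive arguments from all falsifiable assumptions. STOC 2011.
- [Hel76] C. Helstrom. *Quantum Detection and Estimation Theory*. Academic Press, 1976.
- [HILL99] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
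- [Liu23] Q. Liu. Non-uniformity and quantum advice in the quantum random oracle model. EUROCRYPT 2023; arXiv:2210.06693.
- [LWWZ24] N. Liu, Q. Wang, M. Wilde, Z. Zhang. Quantum algorithms for matrix geometric means. arXiv:2405.00673.
- [MRR+25] J. J. Meyer, A. Raza, J. Rizzo, L. Leone, S. Jerbi, J. Eisert. Computational relative entropy. arXiv:2509.20472.
- [MW05] C. Marriott, J. Watrous. Quantum Arthur–Merlin games. *Comput. Complexity*, 2005.
- [PS16] K. Pietrzak, M. Skórski. Pseudoentropy: lower-bounds for chain rules and transformations. TCC 2016.
- [RTTV08] O. Reingold, L. Trevisan, M. Tulsiani, S. Vadhan. Dense subsets of pseudorandom sets. FOCS 2008.
- [SBM06] V. Shende, S. Bullock, I. Markov. Synthesis of quantum-logic circuits. *IEEE Trans. CAD*, 2006.
- [Tre13] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
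- [TSSR11] M. Tomamichel, C. Schaffner, A. Smith, R. Renner. Leftover hashing against quantum side information. *IEEE Trans. Inf. Theory*, 2011.
- [Weg81] F. Wegner. Bounds on the density of states in disordered systems. *Z. Phys. B*, 1981.
- [WTHR11] S. Winkler, M. Tomamichel, S. Hengl, R. Renner. Impossibility of growing quantum bit commitments. *Phys. Rev. Lett.*, 2011.
- [YHK25] Á. Yángüez, T. A. Hahn, J. Kochanowski. Efficient quantum measurements: computational max- and measured Rényi divergences and applications. arXiv:2509.21308.

## Appendix A: Block-Encodings

We use three published results.

**(A1)** [Tre13, Theorem 8.2]. Let $0<u\le1$, and suppose $f$ is analytic and bounded by $\beta$ on $\{|z|\le2,\ |\operatorname{Im}z|\le u\}$. This region contains the Bernstein ellipse with parameter $1+u$. Hence the degree-$j$ Chebyshev truncation of $f$ has error at most $2\beta(1+u)^{-j}/u$ on $[-1,1]$.

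**(A2)** [GSLW19, Theorem 56]. Let $M$ be Hermitian, with $\|M\|\le\alpha$ and $\|M-\alpha\langle0|U|0\rangle\|\le\zeta$. Let $P$ be a real polynomial of degree $j$ with $|P|\le1/2$ on $[-1,1]$. Then $P(M/\alpha)$ has a block-encoding with normalization $1$ and error $O(j\sqrt{\zeta/\alpha})$.

**(A3)** [GSLW19, Corollary 18 and Lemma 19]. Let $K$ be a rectangular block of $U$, obtained by fixing some input qubits and some output qubits to $|0\rangle$. Let $P$ be a real even polynomial of degree $j$ with $|P|\le1$ on $[-1,1]$. Then $P(\sqrt{K^\dagger K})$ has an exact block-encoding with normalization $1$.

The circuits in (A2) and (A3) make $O(j)$ possibly controlled calls to $U$ and $U^\dagger$. Each call is accompanied by a number of gates linear in the number of ancillas.

*Proof of Lemma 2.4.* A one-qubit projector $\Pi$ is a block of a two-qubit gate. So a test $\langle0|U^\dagger\Pi U|0\rangle$ has an exact block-encoding of linear size. The rest of (a) and (b) follows from linear combinations and products of block-encodings [GSLW19, Lemmas 52 and 53], from inverting circuits, and from adding Hadamard gates. In each case, input precision $p'=O(p+\log T)$ suffices, because the normalizations are at most $(Tp')^{O(1)}$.

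For (c), assume $u\le1$ and encode $M$ to precision $2^{-p'}$. After doubling $\alpha$ if necessary, we have $\|M\|\le\alpha$. By (A1), $f(\alpha x)$ is within $2^{-p-1}$ on $[-1,1]$ of a polynomial of degree
$$j=O\big((\alpha/u)(p+\log(T\alpha))\big).$$
Scale its real and imaginary parts down by a factor $\alpha T^{O(1)}$, apply (A2) to each, and recombine them. The additional error is at most $j\alpha T^{O(1)}2^{-p'/2}$. Since $\alpha\le(Tp')^{O(1)}$, this is below $2^{-p-1}$ for a suitable $p'=O(p+\log T)$. ∎

*Proof of Lemma 2.5.* Assume $\eta\le1$. Let $|\omega\rangle_{BB'}$ be the purification, and put $K=(M\otimes I_{B'})(I_A\otimes|\omega\rangle)$. Then $K^\dagger K=J$.

Prepare $|\omega\rangle$ and apply an encoding of $M$ with precision $2^{-p}$. This circuit has a rectangular block $\tilde K/\alpha$ with $\|\tilde K-K\|\le2^{-p}$. For $\tilde J=\tilde K^\dagger\tilde K$, the resolvent identity gives
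$$\|(I+a\tilde J)^{-1}-(I+aJ)^{-1}\|\le a\|\tilde J-J\|\le a(2\alpha+1)2^{-p}\le\eta/2$$
for some $p=T^{O(1)}$.

Let $f(z)=(1+a\alpha^2z^2)^{-1/2}$. On the strip $|\operatorname{Im}z|\le1/(2\alpha(1+\sqrt a))$, we have $\operatorname{Re}(1+a\alpha^2z^2)\ge3/4$. So $f$ is analytic and bounded by $2$ there. By (A1) and a slight rescaling, there is a real even polynomial $P$ of degree $(1+\sqrt a)T^{O(1)}$ with $|P|\le1$ and $|P-f|\le\eta/4$ on $[-1,1]$.

Run the circuit from (A3), and reject exactly when all its ancillas return to $|0\rangle$. The acceptance operator is $I-P(\sqrt{\tilde J}/\alpha)^2$. It is within $\eta/2$ of $I-(I+a\tilde J)^{-1}$, and hence within $\eta$ of $\Theta$. ∎
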